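# CONSTRAINED MONTE CARLO AND CONTROL VARIATES FOR ARBITRARY CLOSED CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Szechtman and Glynn proved that, when the mean of a scalar control is known exactly, nonparametric maximum likelihood agrees with control variates to within $O(\log\log n/n)$ almost surely. We treat iid sampling with a fixed number of controls, having nonsingular covariance, whose mean is known only to lie in a closed set. Under third-order moment conditions weaker than theirs, the likelihood estimator and a projected control variates estimator differ by $O_p(1/n)$, uniformly over all closed sets containing the mean. The almost sure rate persists for sets that are convex to order $3/2$, including all convex sets, and the exponent $3/2$ cannot be lowered. If the controls also have fourth moments, then for every closed set containing the mean, the absolute difference averaged over sample sizes $n$ to $2n$ is almost surely $O((\log\log n)^2/n)$. Examples show that each of these rates is attained.

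## 1 INTRODUCTION

Let $\alpha=EX$ be a quantity to be computed from $n$ independent and identically distributed (iid) simulation runs. Suppose that each run also yields a vector $Y\in\mathbb R^d$ whose mean $\mu$ is known beforehand to belong to a set $B$. Szechtman and Glynn (2001) call this constrained Monte Carlo. They reweight the runs by nonparametric maximum likelihood, requiring the weighted mean of the $Y$'s to lie in $B$, and so obtain an estimator $\alpha(n)$. Their theorem covers the case in which $B$ is one point of the real line. It states that if $EX^2<\infty$ and $EY^4<\infty$, then $\alpha(n)$ and the control variates estimator $\alpha_c(n)$ share a central limit theorem, and

$$\alpha(n)=\alpha_c(n)+O\left(\frac{\log\log n}{n}\right)\quad\text{a.s.}\tag{1}$$

We determine what becomes of (1) when $B$ is an arbitrary closed set containing $\mu$. In the control variates estimator, $\mu$ is then replaced by the point of $B$ nearest to the sample mean. The dimension $d$ is fixed, and $Y$ has a nonsingular covariance matrix. Under the condition

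$$E|Y|^3<\infty,\qquad E|X|(1+|Y|^2)<\infty,\tag{2}$$

which is weaker than the one above, we prove the following.

- The two estimators differ by $O_p(1/n)$, uniformly in $B$.
- For every $B$, (1) holds if the sample mean is moved by a suitable $O(\log\log n/n)$ vector before it is projected on $B$.
- No such move is needed if $B$ is convex to order $3/2$ at $\mu$, in the sense of Section 2. No smaller order suffices in general.
- If also $E|Y|^4<\infty$, then for every $B$, (1) holds on average over the sample size with one more factor $\log\log n$. This factor cannot be removed.

We also extend the central limit theorem to all closed $B$, assuming only second moments. Section 2 develops the geometry, Section 3 proves the theorems, and Section 4 shows that the rates are attained.

The estimator $\alpha(n)$ is an instance of empirical likelihood (Owen 1990). For equality constraints, its asymptotic normality and higher-order expansions are well known (Qin and Lawless 1994; Newey and Smith 2004), as is its link with control variates (Glynn and Szechtman 2002; Glasserman and Yu 2005). El Barmi (1996) and Moon and Schorfheide (2009) obtain limit laws under inequality constraints. Szechtman and Glynn (2001) also announce a study of that case, which we have not seen. Limit laws for more general constraints rest on convexity or on approximation by a cone; see Chernoff (1954), Geyer (1994), Brunel (2025), and Namkoong (2026). To our knowledge, the bounds for arbitrary closed sets and the threshold $3/2$ are new.

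## 2 CONSTRAINT SETS AND THEIR NEAREST POINTS

Let $B\subseteq\mathbb R^d$ be closed, with $\mu\in B$. For $s\ge1$, call $B$ *convex to order $s$ at $\mu$* if there is a constant $\kappa$ such that

$$\operatorname{dist}\big((x+x')/2,\,B\big)\le\kappa|x-x'|^s$$

for all $x,x'\in B$ in some neighborhood of $\mu$. This is a midpoint variant of the near-convexity conditions used by Shapiro (1994). It is preserved by invertible affine maps, and every closed set has order 1.

**Example 1** Known values of expectations, and upper or lower bounds on them, define a convex set. Such a set has every order.

**Example 2** Suppose that $U$ and $U'$ are independent with unknown means, and let $Y=(U,U',UU')$. Then $\mu$ lies in the nonconvex set $\{y:y_3=y_1y_2\}$, which has order 2.

**Example 3** If at least one of two means is known to vanish, then $B=\{y:y_1y_2=0\}$, which has only order 1 at the origin. The same is true of $\{0\}\cup\{2^{-k}:k\ge1\}$, a set that no cone approximates at the origin.

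For the rest of this section we take $\mu=0$. Write $D(z,\delta)$ for the closed Euclidean ball with center $z$ and radius $\delta$, and $\|\cdot\|$ for the operator norm. For a positive definite matrix $W$, put $|v|_W=(v^TW^{-1}v)^{1/2}$, and let $\Pi_W(z)$ be the set of points of $B$ nearest to $z$ in this norm. Call $W$ *admissible* if $\frac12I\le W\le2I$. The positive constants $c$ and $C$ may change from line to line.

The first result says that minimizing a nearly quadratic function over $B$ amounts exactly to projecting a slightly displaced point. The idea is that of Blaschke's rolling theorem: an ellipsoid is fitted inside a level set.

**Proposition 1.** Let $W$ be admissible, $r=|y|>0$, and $0<\eta\le1/15$. Let $f:\mathbb R^d\to(-\infty,\infty]$ be convex, and twice continuously differentiable on $D(y,10r)$. Suppose that $f(y)=0$, $\nabla f(y)=0$, and $\|\nabla^2f-W^{-1}\|\le\eta$ on that ball. Then $f$ attains its minimum over $B$. Every minimizer $m$ satisfies $|m-y|\le3r$ and $\Pi_W(z)=\{m\}$, where

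$$z=m-(1+3\eta)^{-1}W\nabla f(m),\qquad |z-y|\le15\eta r.\tag{3}$$

**Proof.** On the ball, $\frac13I\le\nabla^2f\le3I$. Hence $f(0)\le3r^2/2$, while $f(x)>3r^2/2$ for $3r<|x-y|\le10r$. By convexity, the latter inequality also holds outside the ball. Since $0\in B$, minimizers exist and lie in $D(y,3r)$.

We have $|\nabla f(m)-W^{-1}(m-y)|\le3\eta r$, so $|z-y|\le9\eta r+6\eta r$. Let $b\in B$ with $b\ne m$. If $b\in D(y,10r)$, the bound $\nabla^2f\le(1+2\eta)W^{-1}$ gives

$$0\le f(b)-f(m)<\nabla f(m)^T(b-m)+\frac{1+3\eta}2|b-m|_W^2=\frac{1+3\eta}2\big(|b-z|_W^2-|m-z|_W^2\big).$$

Otherwise, since $|z-y|\le r$, we have $|b-z|_W\ge9r/\sqrt2>4\sqrt2\,r\ge|m-z|_W$. ■

It remains to ask how far the projection moves under a small displacement. The order of convexity gives a bound valid at every point near the origin.

**Proposition 2.** Let $B$ be convex to order $s\in[1,3/2]$ at $0$. There is a constant $C_B$ with the following property. If $r$ is small enough, $W$ is admissible, $|y|\le r$, $|e|\le r$, $x\in\Pi_W(y+e)$, and $x'\in\Pi_W(y)$, then

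$$|x-x'|\le C_B\big(|e|+r^{1/(2-s)}\big).$$

**Proof.** Put $h=|x-x'|_W$ and $v=(x+x')/2$, and let $b$ be a point of $B$ nearest to $v$. Since $0\in B$, all these points have norm $O(r)$. Also $|b-v|=O(h^s)$. Comparing $x$ and $x'$ with $b$ therefore gives

$$|x-y-e|_W^2\le|v-y-e|_W^2+O(rh^s),\qquad |x'-y|_W^2\le|v-y|_W^2+O(rh^s).$$

Adding and expanding yields $h^2/2-(x-x')^TW^{-1}e\le O(rh^s)$. Thus either $h\le4|e|_W$ or $h^{2-s}=O(r)$. ■

For a general set the projection can jump, but it is stable on average. Define

$$\omega_W(z,\delta)=\operatorname{diam}\bigcup_{z'\in D(z,\delta)}\Pi_W(z').$$

This function is upper semicontinuous, hence measurable. We study it through the convex function that Asplund (1969) associates with $B$. Part (iii) below is a smoothed form of an estimate of Carlier, Delalande, and Mérigot (2024, Section 2), who bound the local diameter of a subdifferential by an integral of the Laplacian and deduce bounds similar to (4). Our smoothing kernel is chosen to give part (ii).

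**Proposition 3.** For each $\delta>0$ there is a smooth convex function $\psi$ such that, with $J=\operatorname{tr}\nabla^2\psi$,

(i) $|\nabla\psi(z)|\le C(|z|+\delta)$;

(ii) $\nabla^2\psi(z+v)\ge e^{-|v|/\delta}\,\nabla^2\psi(z)$;

(iii) $\omega_I(z,\delta)\le C\delta J(z)$.

Moreover, suppose that a random vector $Z$ satisfies $P(Z\in D(x,\delta))\le K\delta^d$ for all $x$. Then for admissible $W$ and $R\ge\delta$,

$$E\big[\omega_W(Z,\delta);\,|Z|\le R\big]\le CKR^d\delta.\tag{4}$$

Here $C$ depends only on $d$.

**Proof.** The function $\phi(z)=\sup_{b\in B}(b^Tz-|b|^2/2)$ is finite and convex, and each point of $\Pi_I(z)$ is a subgradient of $\phi$ at $z$. Since $0\in B$, it follows that $|\nabla\phi(z)|\le2|z|$ almost everywhere. Let $k$ be the probability density proportional to $\exp(-(1+|x|^2)^{1/2})$, and put

$$\psi(z)=\int\phi(z+\delta x)k(x)\,dx.$$

Part (i) is immediate. Part (ii) holds because the second differences of $\phi$ are nonnegative and $k(x-v/\delta)\ge e^{-|v|/\delta}k(x)$.

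For (iii), take $b\in\Pi_I(z)$ and $b'\in\Pi_I(z+\delta t)$ with $|t|\le1$ and $b'\ne b$. Differentiating the kernel and using its symmetry gives

$$\delta J(z)=\int(\nabla\phi(z+\delta x)-b)^Tx\,\frac{k(x)}{(1+|x|^2)^{1/2}}\,dx.$$

The subgradient inequalities at $z+\delta x$, $z+\delta t$, and $z$ give

$$(\nabla\phi(z+\delta x)-b)^Tx\ge\frac{\phi(z+\delta x)-\phi(z)}\delta-b^Tx\ge\max\{0,(b'-b)^T(x-t)\}.$$

The right side is at least $|b'-b|$ on the unit ball centered at $3(b'-b)/|b'-b|$. Hence $\delta J(z)\ge c|b'-b|$, which proves (iii).

By (ii) and (iii), $\omega_I(z,\delta)\le C\delta^{1-d}\int_{D(z,\delta)}J$. When $W=I$, Fubini's theorem therefore bounds the left side of (4) by $CK\delta\int_{D(0,2R)}J$. This integral is at most $CR^d$, by the divergence theorem and (i). For other $W$, apply this case to $W^{-1/2}B$ and $W^{-1/2}Z$, with radii $\sqrt2\delta$ and $\sqrt2R$. ■

## 3 NONPARAMETRIC MAXIMUM LIKELIHOOD UNDER A CLOSED CONSTRAINT

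Let $(X_i,Y_i)$ be iid copies of $(X,Y)$, and let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ pairs. Throughout, $\Sigma=\operatorname{cov}Y$ is nonsingular, and $B$ is closed and contains $\mu=EY$. We allow $X$ to be a coordinate of $Y$, so that $B$ may constrain $\alpha$ itself.

Let $p^*$ be a global maximizer of $\prod_{i=1}^np_i$ over probability vectors satisfying $\sum_ip_iY_i\in B$, and set

$$\alpha(n)=\sum_{i=1}^np_i^*X_i,\qquad m_n=\sum_{i=1}^np_i^*Y_i.$$

Write $\bar X_n$ and $\bar Y_n$ for the sample means, and put

$$S_n=\frac1n\sum_{i=1}^n(Y_i-\bar Y_n)(Y_i-\bar Y_n)^T,\qquad\beta_n=S_n^{-1}\,\frac1n\sum_{i=1}^nX_i(Y_i-\bar Y_n).$$

The *projected control variates estimator* is

$$\alpha_c(n)=\bar X_n-\beta_n^T(\bar Y_n-b_n),\qquad b_n\in\Pi_{S_n}(\bar Y_n).$$

Ties in either problem may be broken in any measurable way, and an undefined estimator is set to zero. Put

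$$\Delta_n=\alpha(n)-\alpha_c(n),\qquad a_n=(\log\log n/n)^{1/2}.$$

For $B=\{\mu\}$, $\alpha_c(n)$ is the usual control variates estimator. Szechtman and Glynn center at $\mu$ rather than $\bar Y_n$ when estimating the coefficient. That changes $\beta_n$ by $O(|\bar Y_n-\mu|)$ and the estimator by $O(|\bar Y_n-\mu|^2)$, so our theorems apply to their version as well.

Both estimators are unchanged by an invertible affine transformation of $Y$ and $B$. In the next proposition and in all proofs, we therefore take $\mu=0$ and $\Sigma=I$. Define $V_i=(1,Y_i-\bar Y_n)\in\mathbb R^{d+1}$, the residuals $\varepsilon_i=X_i-\bar X_n-\beta_n^T(Y_i-\bar Y_n)$, and

$$r_n=|\bar Y_n|,\qquad M_n=\max_{i\le n}|V_i|,\qquad T_n=\frac1n\sum_{i=1}^n(|V_i|+|\varepsilon_i|)|V_i|^2.$$

None of these quantities involves $B$.

**Proposition 4.** There is a constant $C_0$, depending only on $d$, with the following property. Suppose that $S_n$ and $W$ are admissible, $r_nM_n\le1/200$, and

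$$\eta:=C_0\big(r_nT_n+\|W-S_n\|\big)\le1/15.$$

Then each of $m_n$ and $b_n$ is the only element of $\Pi_W(z)$ for some $z\in D(\bar Y_n,15\eta r_n)$, and

$$\big|\alpha(n)-\bar X_n+\beta_n^T(\bar Y_n-m_n)\big|\le C_0r_n^2T_n.\tag{5}$$

In particular,

$$|\Delta_n|\le|\beta_n|\,\omega_W(\bar Y_n,15\eta r_n)+C_0r_n^2T_n.\tag{6}$$

**Proof.** If $r_n=0$, the weights are uniform and the claims are trivial, so assume $r_n>0$. Let $\ell(m)$ be the infimum of $-n^{-1}\sum_i\log(np_i)$ over probability vectors with $\sum_ip_iY_i=m$. This is a convex function with values in $[0,\infty]$, and $m_n$ minimizes it over $B$. We compute it near $\bar Y_n$ through the standard dual problem (Owen 1990).

For $|u|<1/(18M_n)$ and $|\theta|\le1/(2M_n)$, put

$$F(\theta,u)=\theta^T(1,u)-\frac1n\sum_i\log(1+\theta^TV_i),\qquad w_i=\frac1{1+\theta^TV_i}\in[2/3,2].$$

The Hessian of $F$ in $\theta$ is $H(\theta)=n^{-1}\sum_iw_i^2V_iV_i^T$. We have $H(0)=\operatorname{diag}(1,S_n)$ and $H(\theta)\ge\frac29I$. At $\theta=0$, the function vanishes and has gradient $(0,u)$. Thus $F(\theta,u)\ge|\theta|^2/9-|u||\theta|$, and there is a unique minimizer $\theta(u)$, which is interior and satisfies $|\theta(u)|\le9|u|$. It is smooth in $u$ by the implicit function theorem.

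At this minimizer, $n^{-1}\sum_iw_iV_i=(1,u)$. Hence $p_i=w_i/n$ defines a probability vector with $\sum_ip_iY_i=\bar Y_n+u$. The identity $\sum_ip_i(1+\theta^TV_i)=1$ gives $\theta^T(1,u)=0$. Any probability vector $p'$ with the same weighted mean then satisfies

$$\frac1n\sum_i\frac{p_i'}{p_i}=\sum_ip_i'(1+\theta^TV_i)=1.$$

By the arithmetic-geometric mean inequality, $p$ is the unique optimal vector for this mean.

It follows that $\ell(\bar Y_n+u)=-F(\theta(u),u)$. Writing $\theta=(\theta_0,\lambda)$ and differentiating, we find that $\nabla\ell(\bar Y_n+u)=-\lambda(u)$, and that $\nabla^2\ell(\bar Y_n+u)$ is the lower right $d\times d$ block of $H(\theta(u))^{-1}$.

Since $|w_i^2-1|\le6|\theta||V_i|$, we have $\|H(\theta)-H(0)\|\le6|\theta|T_n$. Consequently $\|\nabla^2\ell-S_n^{-1}\|\le Cr_nT_n$ on $D(\bar Y_n,10r_n)$. Also $\|S_n^{-1}-W^{-1}\|\le4\|S_n-W\|$. For $C_0$ large enough, Proposition 1 thus applies with $y=\bar Y_n$ both to $\ell$ and to

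$$Q(x)=\tfrac12|x-\bar Y_n|_{S_n}^2.$$

This proves the first claim, and shows that $u=m_n-\bar Y_n$ satisfies $|u|\le3r_n$.

Finally, $\sum_i\varepsilon_iV_i=0$ and $w_i=1-\theta^TV_i+w_i(\theta^TV_i)^2$. Therefore

$$\alpha(n)=\bar X_n+\beta_n^Tu+\frac1n\sum_iw_i(\theta^TV_i)^2\varepsilon_i,\tag{7}$$

which gives (5), and hence (6). ■

We can now state the almost sure results.

**Theorem 1.** Assume (2).

(a) Almost surely, for all large $n$, there is a vector $e_n=O(\log\log n/n)$ such that $\Pi_{S_n}(\bar Y_n+e_n)$ is a single point and

$$\alpha(n)=\bar X_n-\beta_n^T\big(\bar Y_n-\Pi_{S_n}(\bar Y_n+e_n)\big)+O\left(\frac{\log\log n}n\right).$$

The null set, the threshold for $n$, and the implied constants do not depend on $B$.

(b) If $B$ is convex to order $s\in[1,3/2]$ at $\mu$, then $\Delta_n=O(a_n^{1/(2-s)})$ a.s. In particular, (1) holds whenever $B$ is convex to order $3/2$ at $\mu$.

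(c) If also $E|Y|^4<\infty$, then for each closed $B$ containing $\mu$,

$$\frac1n\sum_{k=n}^{2n}|\alpha(k)-\alpha_c(k)|=O\left(\frac{(\log\log n)^2}n\right)\quad\text{a.s.}$$

**Proof.** By the strong law, $S_n\to I$, and $\beta_n$ and $T_n$ are bounded. The law of the iterated logarithm gives $r_n=O(a_n)$, and the Borel-Cantelli lemma gives $M_n=o(n^{1/3})$. Proposition 4 therefore applies for large $n$, with $W=S_n$ and $\eta=O(a_n)$. This proves (a), the single point being $m_n$. Part (b) follows from (a) and Proposition 2.

For (c), we bound the time that $\bar Y_n$ spends where the projection is unstable, using a discrete analogue of Tanaka's formula. Let $N$ run through the powers of 2 and put $L=\log\log N$. For a positive integer $K$, take $\psi$ and $J$ from Proposition 3 with $\delta=Ka_N^2$.

The fourth moment gives $\|S_n-I\|=O(a_n)$ a.s. Apply (6) with $W=I$, and then (iii). On almost every path there is a $K$ such that, for all large $N$ and $N\le n\le2N$,

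$$r_n\le Ka_N,\qquad|\Delta_n|\le C\delta\,(1+J(\bar Y_n)).\tag{8}$$

As there are countably many $K$, we may fix one, let constants depend on it, and prove (c) almost everywhere on the corresponding event.

For $N\le n<2N$, define

$$h_n=\frac{Y_{n+1}\mathbf 1(|Y_{n+1}|\le N^{1/4})-\bar Y_n}{n+1},\qquad\xi_n=\big(\psi(\bar Y_n+h_n)-\psi(\bar Y_n)\big)\mathbf 1(r_n\le Ka_N).$$

By (i), $|\xi_n|\le Ca_NN^{-3/4}$ and $E[\xi_n^2\mid\mathcal F_n]\le Ca_N^2/N^2$.

We use the inequality of Freedman (1975): a martingale started at zero, with increments bounded by $R$ and total conditional variance at most $v$, exceeds $t>0$ with probability at most $\exp(-t^2/(2v+2Rt))$. Apply it to the sum of the terms $E[\xi_n\mid\mathcal F_n]-\xi_n$, with $v=Ca_N^2/N$ and $t$ a large multiple of $a_N^2$. Then $Rt=o(v)$, and the bound is eventually at most $e^{-2L}=(\log N)^{-2}$. This is summable over powers of 2.

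Since $|Y_n|=o(n^{1/4})$ a.s., the truncation is eventually inactive. Under (8), the sum of the $\xi_n$ then telescopes to $\psi(\bar Y_{2N})-\psi(\bar Y_N)$, which is $O(a_N^2)$ by (i). By the Borel-Cantelli lemma, eventually

$$\sum_{N\le n<2N}E[\xi_n\mid\mathcal F_n]\le Ca_N^2.\tag{9}$$

Next we bound each term from below. Convexity, Taylor's formula, and (ii) give

$$\psi(y+h)-\psi(y)\ge\nabla\psi(y)^Th+\frac1{2e}\,h^T\nabla^2\psi(y)h\;\mathbf 1(|h|\le\delta).$$

On $\{r_n\le Ka_N\}$ we have $|E[h_n\mid\mathcal F_n]|\le Ca_N/N$, because the truncated variable has mean $O(N^{-3/4})$. Since $N\delta\to\infty$, we also have, uniformly on that event,

$$(n+1)^2E\big[h_nh_n^T\mathbf 1(|h_n|\le\delta)\mid\mathcal F_n\big]\to I.$$

Hence $E[\xi_n\mid\mathcal F_n]\ge cJ(\bar Y_n)/N^2-Ca_N^2/N$ there. Together with (9), this gives $\sum_{N\le n<2N}J(\bar Y_n)=O(NL)$. By (8),

$$\sum_{N\le n<2N}|\Delta_n|=O(\delta NL)=O(L^2).$$

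Each range $[n,2n]$ is covered by two such blocks, so (c) follows. ■

At a single sample size the logarithms disappear, and no condition on the shape of $B$ is needed. We do not assume that $Y$ has a density. Let $\beta=\Sigma^{-1}\operatorname{cov}(Y,X)$ and, when $EX^2<\infty$, let $\sigma^2=\operatorname{var}X-\beta^T\Sigma\beta$.

**Theorem 2.** Let $B$ range over all closed sets containing $\mu$.

(a) Under (2),

$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_BP\big(n|\alpha(n)-\alpha_c(n)|>t\big)=0.$$

(b) Assume instead that $EX^2<\infty$ and $E|Y|^2<\infty$. Let $G\sim N(0,\Sigma)$ and $\zeta\sim N(0,1)$ be independent. The set $n^{1/2}(B-\mu)$ has an a.s. unique point $G_n$ nearest to $G$ in $|\cdot|_\Sigma$. With $Z_n=\sigma\zeta+\beta^TG_n$, the Prokhorov distance between the laws of

$$n^{1/2}\big(\alpha(n)-\alpha,\ \alpha_c(n)-\alpha\big)\quad\text{and}\quad(Z_n,Z_n)$$

tends to zero uniformly in $B$.

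**Proof.** (a) Under (2), $S_n-I$ need not be $O_p(n^{-1/2})$, so we condition on the large observations. Choose $t_0$ such that $P(|Y|\le t_0)>1/2$ and the law of $Y$ given $|Y|\le t_0$ has nonsingular covariance. Put $\Gamma=E[YY^T\mid|Y|\le t_0]$ and

$$W_n=\frac1n\sum_{i=1}^n\big(Y_iY_i^T\mathbf 1(|Y_i|>t_0)+\Gamma\,\mathbf 1(|Y_i|\le t_0)\big).$$

Then $S_n-W_n+\bar Y_n\bar Y_n^T$ is an average of bounded, centered iid matrices. Thus $S_n-W_n=O_p(n^{-1/2})$, and Proposition 4 applies with $W=W_n$ and $\eta=O_p(n^{-1/2})$. By (6),

$$r_n\le Kn^{-1/2},\qquad|\Delta_n|\le K\omega_{W_n}(\bar Y_n,K/n)+K/n\tag{10}$$

on an event that does not depend on $B$, and whose probability tends to one as $n\to\infty$ and then $K\to\infty$.

Let $\mathcal G_n$ be generated by the variables $Y_i\mathbf 1(|Y_i|>t_0)$, $i\le n$. The matrix $W_n$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the remaining $Y_i$ are iid with the conditional law above. With probability tending to one, there are at least $n/2$ of them and $W_n$ is admissible.

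Esseen (1968) showed that a sum of $k$ iid vectors in $\mathbb R^d$, whose law is not concentrated on a hyperplane, falls in any given unit ball with probability at most $Ck^{-d/2}$. Here $C$ depends only on the law. On the event just described, for $K\ge1$, this gives

$$\sup_xP\big(\bar Y_n\in D(x,K/n)\mid\mathcal G_n\big)\le Cn^{d/2}(K/n)^d.$$

Applying (4) conditionally, we obtain

$$E\big[\omega_{W_n}(\bar Y_n,K/n);\ r_n\le Kn^{-1/2}\mid\mathcal G_n\big]\le CK^{d+1}/n,$$

where $C$ does not depend on $B$. Markov's inequality and (10) prove (a).

(b) Now $M_n=o(n^{1/2})$ and $T_n=O(M_n)$ a.s., and $\beta_n\to\beta$. With probability tending to one, Proposition 4 applies with $W=I$. Moreover, $\eta=o_p(1)$ and $r_n^2T_n=o_p(n^{-1/2})$. The central limit theorem gives

$$n^{1/2}(\bar X_n-\alpha-\beta_n^T\bar Y_n,\ \bar Y_n)\Rightarrow(\sigma\zeta,G).$$

For each $n$, couple the sample with $(\zeta,G)$ so that the difference between the two sides tends to zero in probability. This coupling does not involve $B$.

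Fix $0<\delta<R$. With probability tending to one, each of $n^{1/2}m_n$, $n^{1/2}b_n$, and $G_n$ is a projection on $n^{1/2}B$ of some point of $D(G,\delta)$. All such projections have norm at most $2(|G|+\delta)$. Since $G$ has a bounded density, (4) shows that the diameter of the set of these projections has expectation at most $CR^d\delta$ on $\{|G|\le R\}$. Letting $\delta\to0$ proves that $G_n$ is a.s. unique. Using (5), and letting $n\to\infty$, $\delta\to0$, and $R\to\infty$ in that order, we see that both normalized errors equal $Z_n+o_p(1)$ uniformly in $B$. ■

When $B=\{\mu\}$, we have $G_n=0$. Theorems 1(b) and 2(b) therefore contain the theorem of Szechtman and Glynn.

## 4 EXAMPLES ATTAINING THE RATES

In each example $(X,Y)$ is bounded, $\mu=0$, and $\Sigma=I$. The conclusions hold however ties are broken.

We first refine the expansion of $\ell$. Since $\theta^T(1,u)=0$, the multiplier $\lambda=\lambda(u)$ solves $\sum_iY_i'/(1+\lambda^TY_i')=0$, where $Y_i'=Y_i-\bar Y_n-u$. As $|\lambda|\le9|u|$, expanding this equation gives

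$$S_n\lambda=-u+\frac1n\sum_iY_i'(\lambda^TY_i')^2+O(|u|^3).$$

Define $\gamma(u)=E[Y(u^TY)^2]$. By the strong law, almost surely and uniformly for $|u|\le Ka_n$ with any fixed $K$,

$$\nabla\ell(\bar Y_n+u)=-\lambda(u)=S_n^{-1}u-\gamma(u)+o(|u|^2).\tag{11}$$

**Example 4 (an equality constraint)** Let $U$ be uniform on $[-\sqrt3,\sqrt3]$, and let $U'$ be $U^2$ standardized to mean zero and variance one. Then $EUU'=0$ and $\tau=EU'U^2>0$. Take $X=U'$, $Y=U$, and $B=\{0\}$. By (7) and (11), $\Delta_n=(\tau+o(1))\bar Y_n^2$ a.s. Hence

$$n\Delta_n\Rightarrow\tau\zeta^2,\qquad\limsup_{n\to\infty}\Delta_n/a_n^2=2\tau\quad\text{a.s.}$$

This attains the rates in Theorem 2(a) and in Theorem 1(b) for $s=3/2$.

**Example 5 (orders below 3/2)** Fix $1<s<3/2$. With $U$, $U'$, and $\tau$ as above, take

$$Y=(U',U),\qquad X=U',\qquad B=\{y:y_2\le|y_1|^s\}.$$

The derivative of $|t|^s$ is Hölder continuous with exponent $s-1$, so $B$ is convex to order $s$. Here $\Delta_n$ is the first coordinate of $m_n-b_n$. We claim that

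$$\limsup_{n\to\infty}|\Delta_n|/a_n^{1/(2-s)}>0\quad\text{a.s.}\tag{12}$$

In particular, (1) fails.

First consider a point $z$ with $z_2\downarrow0$ and $z_1=O(z_2^2)$. It lies outside $B$, so its Euclidean nearest points have the form $(x,|x|^s)$. Put $h=z_2^{1/(2-s)}$ and $x=ht$. Then $t$ minimizes

$$t^2-2|t|^s-2(z_1/h)t+h^{2s-2}|t|^{2s}.$$

These functions are uniformly coercive and converge locally uniformly to $t^2-2|t|^s$. It follows that

$$|x|\sim(sz_2)^{1/(2-s)}=o(z_2).\tag{13}$$

Comparing $t$ with $-t$ shows that $x$ has the sign of $z_1$ whenever $z_1\ne0$.

Let $\rho_n$ be the second coordinate of $\bar Y_n$, and put $\chi_n=(S_n^{-1}\bar Y_n)_1+\tau\rho_n^2/2$. Almost surely, $\chi_n=(\bar Y_n)_1+O(a_n^2)$ and $\chi_{n+1}-\chi_n=O(1/n)$.

We now use the functional law of the iterated logarithm (Strassen 1964; see Philipp 1979 for vectors). It states that, almost surely, every absolutely continuous $g:[0,1]\to\mathbb R^2$ with $g(0)=0$ and $\int|g'|^2\le1$ is a uniform limit point of the functions $t\mapsto(2N\log\log N)^{-1/2}\sum_{i\le Nt}Y_i$. Take $g(t)=(t(t-3/4)/2,\ t/2)$. For infinitely many $N$, the sequence $\chi_n$ then changes sign on $[N/2,N]$ while $\rho_n\ge ca_n$ throughout. So there is a subsequence along which $\rho_n$ is positive and of exact order $a_n$, and $\chi_n=O(1/n)=o(\rho_n^2)$.

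Along this subsequence $(\bar Y_n)_1=O(\rho_n^2)$, and (11) gives

$$-\partial_1Q(0)=(-\tau/2+o(1))\rho_n^2,\qquad-\partial_1\ell(0)=(\tau/2+o(1))\rho_n^2.$$

Apply Proposition 1 to $f=\ell$ and to $f=Q$, with $W=I$ and $\eta=O(\rho_n)$. In both cases $z=\bar Y_n+O(\rho_n^2)$, so (13) shows that the minimizer $m$ is $o(\rho_n)$. Since $\nabla f(m)=\nabla f(0)+m+O(\eta|m|)$, formula (3) gives

$$z_1=-\partial_1f(0)+o(\rho_n^2).$$

Thus $z_1$ is positive for $\ell$ and negative for $Q$. By (13), $\Delta_n\sim2(s\rho_n)^{1/(2-s)}$ along the subsequence, which proves (12).

**Example 6 (the additional logarithm)** Let $X=Y$ be bounded and scalar, with mean zero, variance one, and $\tau=EY^3>0$. Take $B=\{0\}\cup\{2^{-k}:k\ge1\}$. We claim that almost surely

$$\limsup_{n\to\infty}\frac{|\Delta_n|}{a_n}>0,\qquad\limsup_{n\to\infty}\frac1{(\log\log n)^2}\sum_{k=n}^{2n}|\Delta_k|>0.\tag{14}$$

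This attains the rates in Theorem 1(b) for $s=1$ and in Theorem 1(c).

Let $N=100^j$, $N'=N/100$, and $L=\log\log N$, with $j$ large. Sums and products below run over $N'\le n<N$. Choose $b\in B$ with $a_N/40<b\le a_N/20$, and put

$$I_b=(3b/2-\tau b^2/24,\ 3b/2).$$

If $\bar Y_n=3b/2-t\in I_b$, then $b_n=b$. On the other hand, integrating (11) gives

$$\ell(2b)-\ell(b)=bt/S_n-\tau b^3/12+o(b^3)<0.$$

Since $\ell$ is convex with its minimum at $\bar Y_n$, we have $m_n=2b$. Thus $\Delta_n=b$ at every visit of $\bar Y_n$ to $I_b$. Let $v$ be the number of such visits in the block.

Let $g$ be the convex function with minimum zero whose derivative rises linearly from $-1$ to $1$ across the middle third of $I_b$ and is constant on either side. Then $0\le g(y)\le|y|+2b$. Put $q_n=-g'(\bar Y_n)$, and consider the event

$$A_j=\Big\{\sum q_nY_{n+1}\ge a_N\Big(\sum q_n^2-N/4\Big)\Big\}.$$

Given $\mathcal F_{N'}$, change measure by the likelihood ratio $\Lambda=\prod(1+a_Nq_nY_{n+1})$. Under the new measure, the terms $q_nY_{n+1}-a_Nq_n^2$ are bounded martingale differences. By Chebyshev's inequality, $A_j$ then has conditional probability at least $1-C/L$. Under the original measure, $E[\Lambda^2\mid\mathcal F_{N'}]\le(1+a_N^2)^N\le\log N$. The Cauchy-Schwarz inequality therefore gives

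$$P(A_j\mid\mathcal F_{N'})\ge\frac1{2\log N}.$$

These bounds have infinite sum, so the conditional Borel-Cantelli lemma shows that $A_j$ occurs infinitely often a.s.

The steps of $\bar Y_n$ are $O(1/N)=o(b^2)$. Hence $g$ is affine along every step that starts outside $I_b$. Moreover, $g'$ has Lipschitz constant $O(b^{-2})$, and $g(y)-yg'(y)\le g(0)\le2b$. Taylor's formula gives

$$(n+1)g(\bar Y_{n+1})-ng(\bar Y_n)\le-q_nY_{n+1}+2b+\frac CL\mathbf 1(\bar Y_n\in I_b).$$

The law of the iterated logarithm gives $N'|\bar Y_{N'}|\le0.15Na_N$ eventually. Summing the last display, we obtain

$$\sum q_nY_{n+1}\le N'|\bar Y_{N'}|+2bN+Cv/L\le0.25Na_N+Cv/L.$$

Since $q_n^2=1$ when $\bar Y_n\notin I_b$, the left side is at least $a_N(0.74N-v)$ on $A_j$. As $a_N=o(1/L)$, it follows that $v\ge cLNa_N$ for infinitely many $j$. For these $j$,

$$\sum|\Delta_n|\ge vb\ge cL^2.$$

The block is covered by seven ranges of the form $[n,2n]$, and $b\ge ca_n$ throughout it. This proves both parts of (14).
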